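# Lexicographically Optimal Subgradients of Integer-Valued Convex-Extensible Functions and Their Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer-valued integrally convex functions have integral subgradients (K. Murota and A. Tamura), and S. Fujishige explained this fact by means of lexicographically optimal solutions. We determine, up to the order of growth, what remains when integral convexity is dropped. Let $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ be the restriction of an arbitrary convex function and let $x\in\mathrm{dom}(f)$. If $\mathrm{dom}(f)$ is finite, or if $x$ lies in the relative interior of its convex hull, then $f$ has a subgradient at $x$ with denominator at most $(n+1)^{12n^22^n}$. At an interior point of a finite domain, the subgradient that lexicographically maximizes the sorted slacks has this property. For $n\ge6$ a denominator of at least $2^{2^{n-6}}$ can be unavoidable, so the optimal bound is $2^{2^{n+O(\log n)}}$. Consequently, all such functions whose domain is finite or equal to $\mathbb Z^n$ satisfy exact integral biconjugacy after multiplication by one integer depending only on $n$.

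**Keywords:** Discrete convexity, lexicographic optimality, subgradients, integral biconjugacy, lattice polytopes

## 1. Introduction

The starting point of this paper is the note [6] by S. Fujishige on integral points in subdifferentials. K. Murota and A. Tamura [14] proved that every integer-valued integrally convex function [3] has an integral subgradient at each point of its effective domain. This gives integral biconjugacy for the standard classes of discrete convex analysis [13], and it was later extended to a Fenchel duality with separable convex functions (see the survey [15]). Fujishige showed that a bounded subdifferential of such a function is described by a greedy system with coefficients $0,\pm1$, so that its lexicographically maximum solutions are integral.

We ask how much of this dual integrality follows from convexity and integral values alone. Call a function on $\mathbb Z^n$ *convex extensible* if it is the restriction of a convex function on $\mathbb R^n$. Murota [12, Example 1.1] gave an integer-valued function of this kind on $\mathbb Z^3$ whose only subgradient at the origin is $(\frac12,\frac12,\frac12)$. For such functions the inequalities defining a subdifferential have arbitrary integer coefficients, and its extreme points have unbounded denominators already for $n=3$.

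We show that the subdifferential nevertheless contains a point whose denominator is bounded in terms of $n$ alone. Throughout the paper put

$$B_n=(n+1)^{12n^22^n}. \tag{1.1}$$

Let $f$ be integer-valued and convex extensible, and let $x\in\mathrm{dom}(f)$.

- If $\mathrm{dom}(f)$ is finite, or $x$ is in the relative interior of its convex hull, then $f$ has a subgradient at $x$ with denominator at most $B_n$ (Theorem 4.3). Without such a hypothesis there is no bound.
- If $\mathrm{dom}(f)$ is finite and $x$ is interior to its convex hull, then the subgradient that lexicographically maximizes the sorted slacks is such a point (Theorem 4.2).
- For $n\ge6$ there are examples whose unique subgradient at $x$ has denominator at least $2^{2^{n-6}}$ (Theorem 5.1).

For the support function of a rational polytope, integral values imply integral extreme subgradients by the theorem of Edmonds and Giles [2]. Our result is a counterpart without positive homogeneity. Kedlaya and Tynan [9] detect integral slopes of convex functions from their values at rational points, whereas we use lattice points only.

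Two extreme cases of the mere existence of a bound can be extracted from work in other areas. If the subdifferential is a single point, its denominator divides the index of a sublattice, which can be bounded by the theorems of Hensley [7], Lagarias and Ziegler [11], and Pikhurko [17]. If it is a full-dimensional polytope, it corresponds to a nef and big Weil divisor on a toric variety with terminal singularities. Birkar's theorem [1] then gives a bound, though not an explicit one. We have not found the general statement, the lexicographic solution, or the order of growth in the literature.

Our proof of the bound uses only Minkowski's theorem and elementary convexity, but it borrows ideas. Lemma 3.1 is a version of the Diophantine argument of [7, 11, 17]. Applying that argument to the constraints of least slack follows Paffenholz [16]. The lifting in Lemma 3.2 is in the spirit of Alexeev and Borisov [20]. Sylvester's sequence was used to construct extremal lattice simplices by Zaks, Perles, and Wills [19].

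Section 2 contains definitions and preliminaries, and Section 3 proves two lemmas on lattice points in polytopes. Section 4 establishes the upper bound and Section 5 the lower bound. Section 6 treats biconjugacy, Lagrange multipliers, and equilibrium prices. We close with remarks in Section 7.

## 2. Definitions and Preliminaries

We write conv for convex hull and ri for relative interior. A point lies in $\mathrm{ri}\,\mathrm{conv}(Y)$, for a finite set $Y$, if and only if it is a convex combination of $Y$ with all coefficients positive.

### 2.1. Convex-extensible functions and subgradients

Let $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ have nonempty effective domain $\mathrm{dom}(f)=\{x\mid f(x)<+\infty\}$. We call such a function *integer-valued*. It is *convex extensible* if some convex function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ agrees with $f$ on all of $\mathbb Z^n$. In the terminology of [6], $f$ is then discrete convex and has no hole. We use convex extensibility through the following consequence.

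**(J)** *If $y\in\mathbb Z^n$ is a convex combination $\sum_i\lambda_iy_i$ of points $y_i\in\mathrm{dom}(f)$, then $y\in\mathrm{dom}(f)$ and $f(y)\le\sum_i\lambda_if(y_i)$.*

Fix $x\in\mathrm{dom}(f)$. For $p\in\mathbb R^n$ the *slack* of $y\in\mathrm{dom}(f)$ is

$$s_p(y)=f(y)-f(x)-\langle p,y-x\rangle. \tag{2.1}$$

Property (J) also holds with $s_p$ in place of $f$. The *subdifferential* $\partial f(x)$ is the set of all $p$ with nonnegative slacks, and its elements are the *subgradients* at $x$. If $\mathrm{dom}(f)$ is finite, then $\partial f(x)\ne\emptyset$ by (J) and linear programming duality. The *denominator* of a rational vector $p$ is the least positive integer $N$ with $Np\in\mathbb Z^n$.

### 2.2. Lexicographically optimal subgradients

The solutions considered in [6] maximize the signed coordinates one after another. They cannot serve our purpose. For a positive integer $M$, let $f(y)=y_3/M$ on

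$$\{(0,0,0),\ (1,0,0),\ (0,1,0),\ (1,1,M)\}.$$

The convex hull of these points contains no other lattice point, so $f$ is convex extensible. We have $\partial f(\mathbf 0)=\{p\mid p_1\le0,\ p_2\le0,\ p_1+p_2+Mp_3\le1\}$, whose lexicographic maximum is $(0,0,1/M)$.

We therefore order slacks instead of coordinates. Suppose that $\mathrm{dom}(f)$ is finite and that $x$ is an interior point of $\mathrm{conv}(\mathrm{dom}(f))$. For $p\in\partial f(x)$, list the slacks $s_p(y)$, $y\in\mathrm{dom}(f)$, in nondecreasing order. We call $p$ a *lexicographically optimal subgradient* if this list is lexicographically maximum. Such a $p$ exists because $\partial f(x)$ is compact and the list depends continuously on $p$.

This is the type of optimality that defines Schmeidler's nucleolus [18] and Fujishige's lexicographically optimal base [4]. As in those cases the solution is unique, but we shall not need this. We need one half of Kohlberg's criterion [10].

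**Lemma 2.1:** *Let $p$ be a lexicographically optimal subgradient at $x$, and for $t\ge0$ put $X_t=\{y\in\mathrm{dom}(f)\mid s_p(y)\le t\}$. Then $x\in\mathrm{ri}\,\mathrm{conv}(X_t)$.*

(Proof) We have $x\in X_t$. If the claim fails, there is a vector $u$ with $\langle u,y-x\rangle\le0$ for all $y\in X_t$, with strict inequality for some $y$. Replace $p$ by $p+\varepsilon u$ for a small $\varepsilon>0$. No slack on $X_t$ decreases, and at least one increases. The other slacks remain larger than those on $X_t$. Hence $p+\varepsilon u$ is a subgradient with a lexicographically larger list, a contradiction. □

### 2.3. Lattices

Let $W\subseteq\mathbb R^n$ be a subspace spanned by integral vectors, and let $\pi$ be the orthogonal projection onto $W^\perp$. Then $\pi(\mathbb Z^n)$ is a lattice, and it is the dual in $W^\perp$ of $\mathbb Z^n\cap W^\perp$. Every homomorphism $\mathbb Z^n\cap W\to\mathbb Z$ extends to $\mathbb Z^n$.

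Define $\mathrm{den}_W(p)$ to be the least positive integer $m$ such that $m\langle p,y\rangle\in\mathbb Z$ for all $y\in\mathbb Z^n\cap W$, or $+\infty$ if there is none. For $W=\mathbb R^n$ this is the denominator of $p$.

We use Dirichlet's theorem in the following form, which is a case of Minkowski's theorem on linear forms.

**(D)** *For reals $\alpha_1,\dots,\alpha_r$ and $\varepsilon_1,\dots,\varepsilon_r\in(0,1)$ there are integers $h,g_1,\dots,g_r$ with $1\le h\le\prod_i\varepsilon_i^{-1}$ and $|h\alpha_i-g_i|<\varepsilon_i$ for all $i$.*

For $r=0$ we take $h=1$.

## 3. Polytopes with an Interior Lattice Point

We first show that a simplex with an interior lattice point has one that is not too close to its boundary.

**Lemma 3.1:** *Let $L$ be a lattice, let $d,l\ge1$ be integers, and let $w_0,\dots,w_d\in\frac1lL$ be affinely independent. If $\mathrm{ri}\,\mathrm{conv}\{w_0,\dots,w_d\}$ contains a point of $L$, then it contains one whose barycentric coordinates are all at least $(2d(d+1)l)^{-2^d}$.*

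(Proof) Put $a=2d(d+1)l$. Among the finitely many points of $L$ in the relative interior, choose $z=\sum_i\beta_iw_i$ whose least barycentric coordinate is largest. Number the vertices so that $\beta_0\ge\dots\ge\beta_d>0$. Then $\beta_0\ge1/(d+1)$. Put $M_j=\prod_{i=1}^{j-1}(a/\beta_i)$. We claim that

$$\beta_jM_j\ge1/a\qquad(j=1,\dots,d). \tag{3.1}$$

Suppose that (3.1) fails for some $j$. By (D) there are integers $1\le h\le M_j$ and $g_1,\dots,g_{j-1}$ with $|h\beta_i-g_i|<\beta_i/a$. Put $g_i=0$ for $i\ge j$, put $g_0=h-\sum_{i\ge1}g_i$, and let $e_i=h\beta_i-g_i$.

Then $\sum_ie_i=0$. For $i\ge j$ we have $0<e_i\le M_j\beta_j<1/a$. Hence $|e_0|\le d/a$. The point

$$z'=z+l\sum_ie_iw_i=(1+lh)z-\sum_ig_i\,lw_i$$

belongs to $L$ and has barycentric coordinates $\beta_i+le_i$.

For $i\ge j$ these coordinates exceed $\beta_d$. For $i<j$ we have $l|e_i|\le\beta_i/2$, so they are at least $\beta_{j-1}/2$. This also exceeds $\beta_d$: if $j=1$, then $\beta_1<1/a\le\beta_0/2$, and if $j\ge2$, then $\beta_j<\beta_{j-1}/a^2$. This contradicts the choice of $z$ and proves (3.1).

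By (3.1) we have $a^2M_{j+1}\le(a^2M_j)^2$. Since $M_1=1$, it follows that $a^2M_d\le a^{2^d}$. Thus $\beta_d\ge1/(aM_d)\ge a^{-2^d}$. □

For $0\le k\le n$ put

$$R_k=(n+1)^{6k2^k}. \tag{3.2}$$

Part (b) of the next lemma lifts lattice points from a quotient space without leaving a convex hull.

**Lemma 3.2:** *Let $Q\subset\mathbb R^n$ be a $k$-dimensional integral polytope with $\mathbf 0\in\mathrm{ri}\,Q$, and let $W$ be its linear span.*

(a) *The group $\Lambda$ generated by $Q\cap\mathbb Z^n$ has index at most $R_k$ in $\mathbb Z^n\cap W$.*

(b) *Let $y\in\mathbb Z^n$ satisfy $y-\sum_i\mu_iv_i\in W$ for finitely many $v_i\in\mathbb R^n$ and $\mu_i\ge0$, where $\mu=\sum_i\mu_i\le1/(3R_k)$. Then there are an integer $j$ with $1\le j\le R_k$ and a point $b\in\mathrm{ri}\,Q$ such that*

$$y'=j\sum_i\mu_iv_i+(1-j\mu)b \tag{3.3}$$

*is integral and belongs to $jy+W$.*

(Proof) For $k=0$ take $j=1$ and $b=\mathbf 0$. Let $k\ge1$. Choose affinely independent vertices $y_0,\dots,y_k$ of $Q$. Let $c\in\mathrm{ri}\,Q$ be their centroid and put $u_i=y_i-y_0\in\Lambda$ for $i=1,\dots,k$. We first find an integral point

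$$z\in\delta c+(1-\delta)Q\quad\text{with}\quad(n+1)^{-4\cdot2^k}\le\delta\le1. \tag{3.4}$$

If $c=\mathbf 0$, take $z=\mathbf 0$ and $\delta=1$. Otherwise the ray from $c$ through $\mathbf 0$ leaves $Q$ at a point of a facet, beyond $\mathbf 0$. That point is in the relative interior of a simplex spanned by vertices $w_1,\dots,w_d$ of the facet, where $d\le k$. The points $c,w_1,\dots,w_d$ are affinely independent and their simplex has $\mathbf 0$ in its relative interior. Lemma 3.1 with $l=k+1$ gives (3.4), because $2d(d+1)(k+1)\le(n+1)^4$. In both cases $z\in\mathrm{ri}\,Q$.

We have $c+\sum_i\theta_iu_i\in Q$ whenever all $|\theta_i|\le1/(k(k+1))$. Put $A=(n+1)^{6\cdot2^k}$, so that $A\ge2k(k+1)/\delta$. By (3.4),

$$\sum_i\theta_iu_i\in\tfrac12(Q-z)\qquad\text{whenever all }|\theta_i|\le1/A.$$

Divide $[0,1)$ into $A$ equal half-open intervals. Classify the points of $W$ by the intervals containing the fractional parts of their coordinates in the basis $u_1,\dots,u_k$. There are $A^k=R_k$ classes, and points $w,w'$ in the same class satisfy

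$$w-w'\in\Lambda+\tfrac12(Q-z). \tag{3.5}$$

(a) Let $w,w'$ be integral points in the same class. Write $w-w'=g+e$ with $g\in\Lambda$ and $e\in\frac12(Q-z)$. Both $z$ and $z+e$ are integral points of $Q$, so $e\in\Lambda$. Hence $w-w'\in\Lambda$, and the index is at most $R_k$.

(b) Put $w=y-\sum_i\mu_i(v_i-z)\in W$. Two of the points $\mathbf 0,w,\dots,R_kw$ lie in the same class. By (3.5), $jw=g+\frac12(b'-z)$ for some $1\le j\le R_k$, $g\in\Lambda$, and $b'\in Q$. The integral point $y'=z+jy-g$ belongs to $jy+W$ and equals

$$j\sum_i\mu_iv_i+\left(\tfrac12-j\mu\right)z+\tfrac12b'.$$

Since $j\mu\le1/3$ and $z\in\mathrm{ri}\,Q$, this has the form (3.3). □

## 4. Denominators of Lexicographically Optimal Subgradients

Let $f$ be integer-valued and convex extensible with finite effective domain, and let $x$ be an interior point of $\mathrm{conv}(\mathrm{dom}(f))$. We may assume $x=\mathbf 0$ and $f(\mathbf 0)=0$. Let $p$ be a lexicographically optimal subgradient. Write $s=s_p$, and let $X_t$ be as in Lemma 2.1.

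The procedure of [6] determines a subgradient along a prescribed chain of coordinate subspaces. We follow $p$ along a chain chosen greedily by the slacks.

**Algorithm Greedy_Chain_Procedure**

**Input:** The function $f$ and the subgradient $p$.

**Output:** An increasing chain of subspaces ending with $\mathbb R^n$.

**Step 1:** Put $Y=X_0$ and $W=\mathrm{span}(Y)$.

**Step 2:** While $W\ne\mathbb R^n$, do the following, where $\pi$ is the orthogonal projection onto $W^\perp$.

1. Put $t=\min\{s(y)\mid y\in\mathrm{dom}(f)\setminus W\}$.
2. Choose $v_0,\dots,v_d\in\mathrm{dom}(f)\setminus W$ of slack $t$ such that $\pi(v_0),\dots,\pi(v_d)$ are affinely independent and $\mathbf 0$ is in the relative interior of their convex hull.
3. Add $v_0,\dots,v_d$ to $Y$ and replace $W$ by $W'=\mathrm{span}(Y)$.

**Step 3:** Return the subspaces obtained.

We check that the procedure is well defined. Since $\mathrm{dom}(f)$ spans $\mathbb R^n$ and $X_0\subseteq W$, the number $t$ exists and is positive. By Lemma 2.1, some combination of $X_t$ with all coefficients positive equals $\mathbf 0$. Applying $\pi$ gives $\mathbf 0\in\mathrm{conv}(\pi(X_t\setminus W))$. All points of $X_t\setminus W$ have slack $t$, so Carathéodory's theorem provides $v_0,\dots,v_d$. We have $d\ge1$ and $\dim W'=\dim W+d$.

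Moreover, at the beginning of each iteration,

$$\mathbf 0\in Y,\qquad\mathbf 0\in\mathrm{ri}\,\mathrm{conv}(Y),\qquad s(y)\le t\quad(\forall y\in Y). \tag{4.1}$$

The first property is clear, and the third holds because $t$ never decreases. The second holds initially by Lemma 2.1, and it implies that every vector of $W$ is a combination of $Y$ with all coefficients positive. A positive combination of $v_0,\dots,v_d$ lies in $W$, so the second property is preserved.

The main step is to bound the growth of the denominator in one iteration.

**Lemma 4.1:** *In each iteration of Step 2,*

$$\mathrm{den}_{W'}(p)\le(n+1)^{12nd2^n}\,\mathrm{den}_W(p).$$

(Proof) Put $k=\dim W$, $l=3R_k$, $L=\pi(\mathbb Z^n)$, and $\Delta=\mathrm{conv}\{\pi(v_0),\dots,\pi(v_d)\}$. We first show that

$$\tfrac1l\Delta\cap L=\{\mathbf 0\}. \tag{4.2}$$

Suppose that $y\in\mathbb Z^n\setminus W$ and $\pi(y)\in\frac1l\Delta$. Then $y-\sum_i\mu_iv_i\in W$ for some $\mu_i\ge0$ with sum $1/l$. Lemma 3.2(b), applied to $Q=\mathrm{conv}(Y)$, gives an integral point $y'\notin W$ of the form (3.3).

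Thus $y'$ is a convex combination of the points of $Y\cup\{v_0,\dots,v_d\}$, all of which have slack at most $t$. Since $b\in\mathrm{ri}\,Q$, the combination can be chosen to give positive weight to $\mathbf 0\in Y$, whose slack is $0<t$. By (J), we have $y'\in\mathrm{dom}(f)$ and $s(y')<t$. This contradicts the definition of $t$ and proves (4.2).

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\mathbf 0$ in $\Delta$. By (4.2) and Lemma 3.1 applied to $\frac1l\Delta$,

$$\lambda_i\ge(2d(d+1)l)^{-2^d}\qquad(i=0,\dots,d). \tag{4.3}$$

Put $K=dl\,(2d(d+1)l)^{2^d}$. The vectors $g_i=\pi(v_i-v_0)$, $i=1,\dots,d$, generate a sublattice of some finite index $H$ in $L'=\pi(\mathbb Z^n\cap W')$. The half-open parallelepiped that they span contains exactly $H$ points of $L'$.

Divide this parallelepiped into $K^d$ equal cells by dividing each edge into $K$ parts. Two points of $L'$ in the same cell differ by a vector $e=\sum_{i\ge1}\theta_ig_i$ with all $|\theta_i|<1/K$. By (4.3),

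$$le=\Big(\lambda_0-l\sum_{i\ge1}\theta_i\Big)\pi(v_0)+\sum_{i\ge1}(\lambda_i+l\theta_i)\pi(v_i)\in\Delta.$$

Hence $e=\mathbf 0$ by (4.2). It follows that $H\le K^d$.

The points $v_i$ have equal slacks, so

$$\langle p,v_i-v_0\rangle=f(v_i)-f(v_0)\in\mathbb Z.$$

For $y\in\mathbb Z^n\cap W'$, the vector $Hy$ is an integral combination of the vectors $v_i-v_0$ plus an element of $\mathbb Z^n\cap W$. Therefore $\mathrm{den}_{W'}(p)\le H\,\mathrm{den}_W(p)$.

Finally, since $k+1\le k+d\le n$,

$$2d(d+1)l=6d(d+1)R_k\le(n+1)^{5+6k2^k}\le(n+1)^{6n2^k}.$$

Thus $K\le(2d(d+1)l)^{2^{d+1}}\le(n+1)^{12n2^n}$, and the lemma follows. □

We can now prove the main theorem.

**Theorem 4.2:** *Let $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ be convex extensible with finite effective domain, and let $x\in\mathrm{dom}(f)$ be an interior point of $\mathrm{conv}(\mathrm{dom}(f))$. Then a lexicographically optimal subgradient of $f$ at $x$ is rational and has denominator at most $B_n$.*

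(Proof) Let $W_0=\mathrm{span}(X_0)$ and $k_0=\dim W_0$. By (J), every integral point $y$ of $\mathrm{conv}(X_0)$ has slack zero, so $\langle p,y\rangle=f(y)\in\mathbb Z$. Lemmas 2.1 and 3.2(a) give

$$\mathrm{den}_{W_0}(p)\le R_{k_0}\le(n+1)^{12nk_02^n}.$$

The numbers $d$ of all the iterations sum to $n-k_0$. Lemma 4.1 now gives the bound (1.1). □

Boundary points of finite domains and interior points of infinite domains reduce to this case.

**Theorem 4.3:** *Let $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ be convex extensible and let $x\in\mathrm{dom}(f)$. Suppose that $\mathrm{dom}(f)$ is finite or that $x\in\mathrm{ri}\,\mathrm{conv}(\mathrm{dom}(f))$. Then $\partial f(x)$ contains a rational vector with denominator at most $B_n$.*

(Proof) Assume $x=\mathbf 0$. First let $\mathbf 0\in\mathrm{ri}\,\mathrm{conv}(\mathrm{dom}(f))$. By Section 2.3, a linear function on the lattice $\mathbb Z^n\cap\mathrm{span}(\mathrm{dom}(f))$ extends to $\mathbb Z^n$ with the same denominator. Also $B_n$ increases with $n$, and a one-point domain is trivial. So we may assume that $\mathbf 0$ is an interior point.

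Let $f_r$ be the restriction of $f$ to $[-r,r]^n$. For large $r$, Theorem 4.2 applies to $f_r$ at $\mathbf 0$. The vectors of denominator at most $B_n$ in the compact set $\partial f_r(\mathbf 0)$ form a nonempty finite set, and these sets decrease with $r$. A vector common to all of them belongs to $\partial f(\mathbf 0)$.

Next let $\mathrm{dom}(f)$ be finite, and let $G$ be the minimal face of its convex hull containing $\mathbf 0$. By the first case, the restriction of $f$ to $G$ has a subgradient $q$ at $\mathbf 0$ with denominator at most $B_n$. Choose an integral vector $a$ such that $\langle a,y\rangle=0$ on $G$ and $\langle a,y\rangle<0$ on $\mathrm{dom}(f)\setminus G$. For a large integer $h$, the vector $q+ha$ belongs to $\partial f(\mathbf 0)$ and has the same denominator as $q$. □

The hypothesis on the domain cannot be omitted. Let $f(y)=y_2/M$ on

$$\{(i,0,0)\mid i=0,\pm1\}\cup\{(k,kM,1)\mid k\in\mathbb Z\}.$$

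The convex hull of this set has no other lattice point, so $f$ is integer-valued and convex extensible. Every $p\in\partial f(\mathbf 0)$ has $p_1=0$ and $p_2=1/M$.

The same method shows which large denominators are available. We use the flatness theorem [8]: there is an absolute constant $c$ such that a nonempty compact convex set in $\mathbb R^r$ missing a translate of a full-rank lattice has width at most $cr^2$ with respect to some nonzero dual lattice vector.

**Theorem 4.4:** *There is an absolute constant $C$ with the following property. Under the assumptions of Theorem 4.2 there is a positive integer $m\le B_n$ such that, for every integer $N\ge Cn^2B_n^2$,*

$$\partial f(x)\cap\tfrac1N\mathbb Z^n\ne\emptyset\iff m\text{ divides }N.$$

*If $\partial f(x)$ is full-dimensional, then $m=1$.*

(Proof) Keep the normalization above. Put $W=\mathrm{span}(X_0)$, $R=R_{\dim W}\le B_n$, and $m=\mathrm{den}_W(p)$. If $p+u$ is a subgradient, then $\langle u,y\rangle\le0$ on $X_0$, so $u\in W^\perp$ by Lemma 2.1. Hence

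$$U:=\partial f(\mathbf 0)-p=\{u\in W^\perp\mid\langle u,v\rangle\le s(v)\ \ (\forall v\in\mathrm{dom}(f)\setminus W)\}.$$

This proves the only-if part and the last assertion. It also settles the case $W=\mathbb R^n$.

Otherwise let $t>0$ be the least slack outside $W$. Theorem 4.2 gives $t\ge1/B_n$. Let $y\in\mathbb Z^n\setminus W$. By linear programming duality there are $\mu_v\ge0$, for $v\in\mathrm{dom}(f)\setminus W$, with

$$y-\sum_v\mu_vv\in W,\qquad\max_{u\in U}\langle u,y\rangle=\sum_v\mu_vs(v).$$

Suppose that this maximum is less than $t/(3R)$. Then $\sum_v\mu_v<1/(3R)$. Lemma 3.2(b) for $\mathrm{conv}(X_0)$, together with (J), gives a point of $\mathrm{dom}(f)\setminus W$ whose slack is at most $R\sum_v\mu_vs(v)<t$. This is impossible.

Since $\mathbf 0\in U$, the width of $U$ is therefore at least $1/(3B_n^2)$ with respect to every nonzero vector of the dual of $\mathbb Z^n\cap W^\perp$. If $m$ divides $N$, the integral points of $Np+W^\perp$ form a translate of $\mathbb Z^n\cap W^\perp$, by Section 2.3. For $N>3cn^2B_n^2$ the flatness theorem shows that $Np+NU$ contains one of them. □

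## 5. Functions with Large Denominators

Define Sylvester's sequence by $q_1=2$ and $q_{i+1}=q_1\cdots q_i+1$, and put $T_r=q_1\cdots q_r$. By induction,

$$\sum_{i=1}^r\frac1{q_i}=1-\frac1{T_r},\qquad T_r\ge2^{2^{r-1}}. \tag{5.1}$$

**Theorem 5.1:** *Let $n\ge6$, and let $m$ be an odd positive integer with $m<4T_{n-5}$. There is an integer-valued convex-extensible function $f$ on $\mathbb Z^n$ such that $\partial f(\mathbf 0)$ consists of a single vector of denominator $m$. Its effective domain can be taken to be finite, or to be $\mathbb Z^n$.*

(Proof) Put $r=n-5$ and $T=T_r$. In $\mathbb R^{n+1}$ define

$$\beta=\Big(\frac1{8T},\frac1{8T},\frac1{8T},\frac1{8T};\ \ \frac1{8T},\ \frac12-\frac1{8T};\ \ \frac1{2q_1},\dots,\frac1{2q_r}\Big),$$

$$\gamma=\frac1m\,(1,-1,1,-1;\ \ 0,0;\ \ 0,\dots,0).$$

The semicolons separate three blocks of coordinates. By (5.1), $\beta$ lies in the relative interior of the simplex $S=\{y\ge\mathbf 0\mid\sum_iy_i=1\}$. Also $8T\beta$ is integral. Consider the lattices

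$$L_0=\mathbb Z^{n+1}+\mathbb Z\beta,\qquad L=L_0+\mathbb Z\gamma.$$

We claim that $S\cap L\subseteq L_0$. The coordinate sum of a nonnegative vector is at least the sum of its fractional parts. So it suffices to show that the fractional parts of $k\beta+j\gamma$ have sum greater than $1$, for all integers $k,j$ with $m\nmid j$.

The first two coordinates differ by $2j/m$, which is not an integer because $m$ is odd. Their fractional parts therefore sum to at least $1/m$. Hence the first block contributes at least $2/m>1/(2T)$. There are three cases.

- If $k$ is odd, the second block contributes at least $1/2$. The third contributes at least $\sum_i1/(2q_i)=1/2-1/(2T)$.
- If $k$ is even and not divisible by $8T$, the second block consists of two nonintegers with integral sum. It contributes $1$.
- If $8T$ divides $k$, the first block contributes $2$.

In each case the total exceeds $1$, which proves the claim.

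Let $\varphi(y)=y_1-y_2$. Then $\varphi$ is integral on $L_0$, and $\varphi(\gamma)=2/m$. Identify the affine lattice $\{y\in L\mid\sum_iy_i=1\}$ with $\mathbb Z^n$ so that $\beta$ becomes the origin. Define $f=\varphi$ on $S\cap L$ and $f=+\infty$ elsewhere.

This function is convex extensible, and it is integer-valued by the claim. The vertices of $S$ belong to $\mathrm{dom}(f)$ and $\beta$ is interior to $S$, so the only subgradient at the origin is the linear function $\varphi$. On $\{y\in L\mid\sum_iy_i=0\}$ its values lie in $\frac1m\mathbb Z$ and include $2/m$. Its denominator is therefore $m$.

It remains to extend $f$ to a finite-valued function. Let $X$ be the current finite domain, which satisfies $X=\mathrm{conv}(X)\cap\mathbb Z^n$, and fix a subgradient at each of its points. Given $y\in\mathbb Z^n\setminus X$, choose an integral point $y'\in\mathrm{conv}(X\cup\{y\})\setminus X$ for which $\mathrm{conv}(X\cup\{y'\})$ has the fewest lattice points. Then $y'$ is a vertex of that polytope and is its only new lattice point.

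Give $y'$ an integer value so large that all fixed subgradients remain valid. Being a vertex, $y'$ has a subgradient, which we also fix. Finitely many such steps add $y$, and in this way we exhaust $\mathbb Z^n$. The supremum of the affine minorants given by the fixed subgradients is a convex extension of the resulting function. The subdifferential at the origin is unchanged. □

Let $D(n)$ be the least number that can replace $B_n$ in Theorem 4.3. Taking $m=4T_{n-5}-1$, we obtain its order of growth.

**Corollary 5.2:** *For $n\ge6$ we have $2^{2^{n-6}}\le D(n)\le B_n$. In particular,*

$$\log_2\log_2D(n)=n+O(\log n).$$

## 6. Biconjugacy, Multipliers, and Prices

The *integral conjugate* of $f$ is defined by $f^\bullet(p)=\sup\{\langle p,y\rangle-f(y)\mid y\in\mathbb Z^n\}$ for $p\in\mathbb Z^n$. For $x\in\mathrm{dom}(f)$ we have $f^{\bullet\bullet}(x)=f(x)$ if and only if $\partial f(x)$ contains an integral vector [12, Lemma 4.1].

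**Corollary 6.1:** *For each $n$ there is a positive integer $N$ such that*

$$(Nf)^{\bullet\bullet}=Nf$$

*for every convex-extensible $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ whose effective domain is finite or equal to $\mathbb Z^n$. The least such $N$ satisfies $\log_2\log_2\log_2N=n+O(\log n)$ as $n\to\infty$.*

(Proof) For $N=B_n!$, Theorem 4.3 gives equality on $\mathrm{dom}(f)$. If the domain is finite and $x\notin\mathrm{dom}(f)$, then (J) shows that an integral vector strictly separates $x$ from $\mathrm{dom}(f)$. Its positive multiples give $(Nf)^{\bullet\bullet}(x)=+\infty$.

Conversely, by Theorem 5.1 every valid $N$ is divisible by all odd primes below $4T_{n-5}$. By Chebyshev's estimate their product is $2^{\Omega(T_{n-5})}$. The assertion follows from (1.1) and (5.1). □

The next consequence concerns Lagrange multipliers. The bound depends neither on the number of variables nor on the size of the data.

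**Corollary 6.2:** *Let $P\subset\mathbb R^k$ be an integral polytope, $A\in\mathbb Z^{n\times k}$, and $c\in\mathbb Z^k$. Suppose that*

$$F(b)=\min\{\langle c,\xi\rangle\mid\xi\in P,\ A\xi=b\}$$

*is an integer for every $b\in\mathbb Z^n$ for which the problem is feasible. Then for each such $b$ there is a vector $p$ with denominator at most $B_n$ such that*

$$F(b)=\min\{\langle c,\xi\rangle-\langle p,A\xi-b\rangle\mid\xi\in P\}.$$

(Proof) The function $F$, with value $+\infty$ at infeasible $b$, is convex on $\mathbb R^n$ and has bounded effective domain. Apply Theorem 4.3 to its restriction to $\mathbb Z^n$ at $b$, obtaining $p$. Every vertex $\xi$ of $P$ has $A\xi\in\mathbb Z^n$, so

$$\langle c,\xi\rangle\ge F(A\xi)\ge F(b)+\langle p,A\xi-b\rangle.$$

Thus the required minimum is at least $F(b)$. An optimal solution for $b$ gives equality. □

Finally, consider a market with $n$ kinds of indivisible goods and finitely many agents. Agent $i$ has a valuation $u_i:Z_i\to\mathbb Z$ on a nonempty finite set $Z_i\subset\mathbb Z^n$. A vector $p$ is an *equilibrium price* for a supply $b$ if $b=\sum_iz_i$, where each $z_i$ maximizes $u_i(z)-\langle p,z\rangle$ over $Z_i$.

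**Corollary 6.3:** *If every integral supply in $\mathrm{conv}(\sum_iZ_i)$ has an equilibrium price, then each has one with denominator at most $B_n$.*

(Proof) Put $f(b)=-\max\{\sum_iu_i(z_i)\mid z_i\in Z_i,\ \sum_iz_i=b\}$. A vector $p$ is an equilibrium price for $b$ if and only if $b\in\mathrm{dom}(f)$ and $-p\in\partial f(b)$. By the hypothesis, $\mathrm{dom}(f)$ has no hole and $f$ has a subgradient at each of its points. Hence $f$ is convex extensible, and Theorem 4.3 applies. □

## 7. Concluding Remarks

Under the domain hypothesis of Theorem 4.3, convexity and integral values already force a subgradient whose denominator is bounded in terms of the dimension. Additional structure lowers the bound: half-integral subgradients were obtained for BS-convex functions in [5], and integral ones for all integrally convex functions in [6, 14]. Our argument does not recover these sharper results for special classes. Theorem 5.1 shows that without such structure the growth is doubly exponential.

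The constants in (1.1) have not been optimized, and we leave open whether $\log D(n)=\Theta(2^n)$. It would also be useful to identify natural classes between the integrally convex and the convex-extensible functions for which the denominators are polynomial in $n$.

## References

[1] C. Birkar: Geometry of polarised varieties. *Publications Mathématiques de l'IHÉS* **137** (2023) 47–105.

[2] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics* **1** (1977) 185–204.

[3] P. Favati and F. Tardella: Convexity in nonlinear integer programming. *Ricerca Operativa* **53** (1990) 3–44.

[4] S. Fujishige: Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* **5** (1980) 186–196.

[5] S. Fujishige: Bisubmodular polyhedra, simplicial divisions, and discrete convexity. *Discrete Optimization* **12** (2014) 115–120.

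[6] S. Fujishige: Greedy systems of linear inequalities and lexicographically optimal solutions. Manuscript, RIMS, Kyoto University, December 1, 2018.

[7] D. Hensley: Lattice vertex polytopes with interior lattice points. *Pacific Journal of Mathematics* **105** (1983) 183–191.

[8] R. Kannan and L. Lovász: Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* **128** (1988) 577–602.

[9] K. S. Kedlaya and P. Tynan: Detecting integral polyhedral functions. arXiv:0811.3241 (2008).

[10] E. Kohlberg: On the nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* **20** (1971) 62–66.

[11] J. C. Lagarias and G. M. Ziegler: Bounds for lattice polytopes containing a fixed number of interior points in a sublattice. *Canadian Journal of Mathematics* **43** (1991) 1022–1035.

[12] K. Murota: Discrete convex analysis. *Mathematical Programming* **83** (1998) 313–371.

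[13] K. Murota: *Discrete Convex Analysis* (SIAM, 2003).

[14] K. Murota and A. Tamura: Integrality of subgradients and biconjugates of integrally convex functions. arXiv:1806.00992 (2018).

[15] K. Murota and A. Tamura: Recent progress on integrally convex functions. arXiv:2211.10912 (2022).

[16] A. Paffenholz: Finiteness of the polyhedral $\mathbb Q$-codegree spectrum. *Proceedings of the American Mathematical Society* **143** (2015) 4863–4873.

[17] O. Pikhurko: Lattice points in lattice polytopes. *Mathematika* **48** (2001) 15–24.

[18] D. Schmeidler: The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* **17** (1969) 1163–1170.

[19] J. Zaks, M. A. Perles and J. M. Wills: On lattice polytopes having interior lattice points. *Elemente der Mathematik* **37** (1982) 44–46.

[20] V. Alexeev and A. Borisov: On the log discrepancies in toric Mori contractions. *Proceedings of the American Mathematical Society* **142** (2014) 3687–3694.
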